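# Minimax rates for the linear-in-means model over all experimental designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayes and Levin showed that, under i.i.d. treatments, peer effects in the linear-in-means model cannot be estimated with error of smaller order than $1/\|G\|_F$, where $G$ is the row-normalized adjacency matrix. We determine the best error when treatment may depend on the network in any way. Under a standard norm condition, the minimax error over all designs and estimators is of order $1/(\|G\|_F+\kappa\Lambda)$ for each of the intercept, contagion and interference coefficients. Here $\kappa$ is the strength of the reduced-form spillover, and $\Lambda$ is the distance from $G^2$ to the span of $I$ and $G$ in a centered $\infty\to2$ norm. Independent assignment with unequal probabilities, computable in polynomial time, attains this rate. Our lower bound needs no norm condition, and for contagion it is attained on every binary network if treatments may be doses. In random dot product graphs, an eigenvalue criterion decides whether design restores the parametric rate or gives no improvement in rate at all.

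## 1 Introduction

Peer influence on a network is most often measured with the linear-in-means model. One observes a network on $n$ nodes with adjacency matrix $A$ and degrees $d_i=\sum_jA_{ij}$, together with a treatment $T_i$ and an outcome $Y_i$ at each node. These are related by
$$
Y_i=\alpha+\frac{\beta}{d_i}\sum_jA_{ij}Y_j+\gamma T_i+\frac{\delta}{d_i}\sum_jA_{ij}T_j+\varepsilon_i. \tag{1}
$$
We call $\beta$ the contagion coefficient and $\delta$ the interference coefficient, and write $G_{ij}=A_{ij}/d_i$. Manski (1993) showed that these coefficients can fail to be identified. Bramoullé, Djebbari and Fortin (2009) showed that the reduced form identifies them when $\delta+\beta\gamma\ne0$ and $I,G,G^2$ are linearly independent. Martellosio (2022) treats identification from a single network.

Identified coefficients can still be hard to estimate. For i.i.d. treatments, Hayes and Levin (2024, Theorem 2) give a minimax lower bound of order $1/\|G\|_F$ on the error for $\beta$ and $\delta$, and for $\alpha$ when the treatment mean is nonzero. For degrees near $d$, this is $\sqrt{d/n}$. Lee (2004) found rates of this form for quasi-maximum likelihood with nearly collinear regressors. Wang and Jadbabaie (2025) and Canen and Chadha (2026) study related failures of least squares and instrumental variable estimators. Hayes and Levin also show that network-dependent covariates sometimes remove the collinearity, but leave each form of dependence to be examined separately.

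An experimenter who knows the network can choose this dependence. Optimal design under interference has been studied for linear models of treatment spillover (Parker, Gilmour and Schormans, 2017; Borusyak, Hull and Munro, 2026) and for nonparametric neighborhood interference (Kandiros, Harshaw and Sävje, 2026; Karwa and Airoldi, 2026). Those works do not estimate a contagion coefficient. We know of no earlier characterization of the best rate over all designs in model (1).

We show that the gain from design is governed by one quantity,
$$
\Lambda=\min_{a,b\in\mathbb R}\ \max_{\|s\|_\infty\le1}\big\|M(G^2-aG-bI)s\big\|,\qquad M=I-\mathbf 1\mathbf 1^\top/n. \tag{2}
$$
Design adds $|\delta+\beta\gamma|\,\Lambda$ to the rate $\|G\|_F$. The two factors are quantitative forms of the two identifying conditions of Bramoullé, Djebbari and Fortin.

**Our contributions.**

1. We prove a lower bound for every network and every design, which contains the bound of Hayes and Levin as a special case (Theorem 1).
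2. We attain this bound for all three coefficients with a binary design, under a standard norm condition (Theorem 2). For $\beta$, we attain it with doses on every binary network, whatever its degrees (Theorem 3).
3. We characterize the random dot product graphs on which some design restores the $\sqrt n$ rate (Theorem 4).

### Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_{\min}$ for the least singular value. The norm $\|\cdot\|_\infty$ is the largest absolute entry of a vector, or the largest absolute row sum of a matrix. The average of the entries of $x$ is $\bar x$. We put $N(R)=\max_{\|s\|_\infty\le1}\|MRs\|$. "Rate $\psi$" means error of order $1/\psi$.

Positive constants $c,C$ may change between occurrences. They may depend on the error probability $\eta$, on $\sigma,B,\bar\beta$ below, and on bounds appearing in the hypotheses. They do not otherwise depend on $n$, the network, the design or the coefficients, and they never depend on $\kappa$.

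## 2 The linear-in-means model with a chosen design

A *network* is a known symmetric matrix $A$ with nonnegative entries, zero diagonal and positive degrees. It is *binary* if its entries lie in $\{0,1\}$. With $D=\operatorname{diag}(d_i)$, the matrix $G=D^{-1}A$ is row-stochastic and similar to $D^{-1/2}AD^{-1/2}$, so its eigenvalues lie in $[-1,1]$. Also $MG=MGM$, $1\le\|G\|_F\le\sqrt n$ and $\Lambda\le\sqrt n$. Model (1) becomes
$$
Y=\alpha\mathbf 1+\beta GY+\gamma T+\delta GT+\varepsilon.
$$

**Definition 1.** A *design* is any distribution of $T$ on $[0,1]^n$. It may depend on the network, and $T$ is drawn independently of $\varepsilon$. The experiment is run once and $(T,Y)$ is observed.

For $\theta=(\alpha,\beta,\gamma,\delta)$, put $\kappa_\theta=\delta+\beta\gamma$ and $H_\beta=G(I-\beta G)^{-1}$. Since $H_\beta=G+\beta GH_\beta$, solving for $Y$ gives
$$
GY=\frac{\alpha}{1-\beta}\mathbf 1+\gamma GT+\kappa_\theta GH_\beta T+H_\beta\varepsilon. \tag{3}
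$$
Only the last two terms separate $GY$ from the other regressors. The experimenter controls the first of these, whose size is proportional to $\kappa_\theta$. We therefore fix $B\ge3$ and $0<\bar\beta<1$, and for $0\le\kappa\le1$ define
$$
\Theta=\{\theta:|\alpha|,|\gamma|,|\delta|\le B,\ |\beta|\le\bar\beta\},\qquad
\Theta(\kappa)=\{\theta\in\Theta:|\kappa_\theta|\ge\kappa\}.
$$
Our results are stated in terms of
$$
\psi_\kappa=1+\|MG\|_F+\kappa\Lambda.
$$

## 3 Peer effects have an explicit minimax rate over all designs

We begin with the limit that no design can pass.

**Theorem 1.** *Let $\varepsilon\sim\mathcal N(0,\sigma^2I)$. For every $\eta\in(0,1)$ there is $c>0$ such that, for every network, every design and every $\kappa\in[0,1]$,*
$$
\inf_{\hat\theta}\sup_{\theta\in\Theta(\kappa)}\mathbb P_\theta\Big[\min\big\{|\hat\alpha-\alpha|,|\hat\beta-\beta|,|\hat\delta-\delta|\big\}\ge\frac{c}{\psi_\kappa}\Big]\ge1-\eta.
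$$
*For $\kappa=0$, this holds for every real-valued $T$ independent of $\varepsilon$, with $c$ depending also on a bound for $\max_i\mathbb E|T_i|$.*

The proof is in Appendix C. Since $\psi_0\le2\|G\|_F$, the case $\kappa=0$ implies the theorem of Hayes and Levin. The treatments need not be i.i.d. or have nonzero mean, and all three estimates fail together with probability close to one. The bound can also be much larger than theirs. On a star, $\|MG\|_F=1$ and $\Lambda\le2$, so no design permits uniformly consistent estimation, although $\|G\|_F\asymp\sqrt n$.

A matching upper bound faces an obstacle. An assignment $t$ is useful when $G^2t$ is far from the span of $\mathbf 1,t,Gt$. In that distance, the coefficients $a,b$ are chosen *after* $t$, whereas in (2) they are chosen first. The usual duality between optimal design and best approximation (Kiefer and Wolfowitz, 1959) exchanges this order by averaging information over several runs, but we have only one run. The next result shows that one suffices.

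**Proposition 1.** *There are absolute constants $c>0$ and $n_0$ such that, for every network with $n\ge n_0$, there are $u,s\in\mathbb R^n$ with $\|u\|=1$, $\|s\|_\infty\le1$ and*
$$
u^\top\mathbf 1=u^\top s=u^\top Gs=0,\qquad u^\top G^2s\ge c\Lambda.
$$
*They can be found in randomized polynomial time. In particular,*
$$
c\Lambda\le\max_{\|s\|_\infty\le1}\operatorname{dist}\big(G^2s,\operatorname{span}\{\mathbf 1,s,Gs\}\big)\le\Lambda.
$$

The proof is in Appendix D. The analogous exchange over the Euclidean ball compares the "ideal" and "worst-case" Arnoldi and GMRES problems (Greenbaum and Trefethen, 1994). There the two values agree for normal matrices (Greenbaum and Gurvits, 1994), while for GMRES their ratio is unbounded in general (Toh, 1997). Here $G$ need not be normal, and $s$ ranges over a cube.

To estimate all the coefficients, we limit the influence of hubs.

**Assumption 1.** $\|H_\beta\|\le K$ for all $|\beta|\le\bar\beta$.

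This holds with $K=(d_{\max}/d_{\min})^{1/2}/(1-\bar\beta)$. It also follows from the customary requirement that $G$ and $(I-\beta G)^{-1}$ have uniformly bounded column sums (Kelejian and Prucha, 1998; Lee, 2004). It does not restrict density. Under Assumption 1, $\|G\|_F^2\le\|MG\|_F^2+K^2$, so $\psi_\kappa\asymp\|G\|_F+\kappa\Lambda$.

Let $\hat\theta$ be the Gaussian quasi-maximum likelihood estimator, computed with unknown variance and the constraint $|\beta|\le\bar\beta$, and then projected onto $\Theta$. Set $\hat\theta=0$ if no maximizer exists.

**Theorem 2.** *Suppose Assumption 1 holds, and that the errors are independent with mean zero, common variance $\sigma^2>0$ and bounded fourth moments. There are probabilities $\pi_1,\dots,\pi_n\in[1/4,3/4]$, depending only on $G$ and computable in randomized polynomial time, with the following property. If $T_i\sim\operatorname{Bernoulli}(\pi_i)$ independently, then for every $\eta\in(0,1)$ and every $\theta\in\Theta$,*
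$$
\mathbb P_\theta\Big[\|\hat\theta-\theta\|\le\frac{C}{\|G\|_F+|\kappa_\theta|\Lambda}\Big]\ge1-\eta.
$$

The design is $\pi_i=1/2+s_i/4$, with $s$ from Proposition 1. Neither the design nor the estimator uses $\kappa$.

**Corollary 1.** *Suppose Assumption 1 holds and the errors are Gaussian. For each of $\alpha,\beta,\delta$ and every $\kappa\in[0,1]$, the minimax rate on $\Theta(\kappa)$ is*
$$
\|G\|_F+\kappa\Lambda\ \text{ over all designs},\qquad \|G\|_F\ \text{ over i.i.d. designs}.
$$

Both results are proved in Appendix E. Design improves the rate exactly when $\kappa\Lambda/\|G\|_F$ is unbounded. Correlated assignments and fractional doses gain at most a constant factor over the design in Theorem 2.

**Remark 1 (Local optimality).** The lower bound does not come only from exceptional parameter values. Proposition 2 in Appendix C shows that, under Assumption 1, no design beats the rate $\|G\|_F+|\kappa_\theta|\Lambda$ on a fixed neighborhood of any $\theta\in\Theta$.

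**Remark 2 (Computing $\Lambda$).** Nesterov (1998) showed that the semidefinite relaxation of $\max_{s\in\{\pm1\}^n}\|Rs\|^2$ is tight within a factor $\pi/2$, and that random hyperplane rounding attains $2/\pi$ of the relaxed value in expectation. Put $R=M(G^2-aG-bI)$. By duality, the semidefinite program
$$
\min_{a,b,z}\ \sum_iz_i\quad\text{subject to}\quad\begin{pmatrix}\operatorname{diag}(z)&R^\top\\R&I\end{pmatrix}\succeq0
$$
has value between $\Lambda^2$ and $(\pi/2)\Lambda^2$.

**Example 1 (Partial interference).** Let the network consist of $g$ disjoint cliques of any sizes $n_j\ge2$. Then $G$ is symmetric, Assumption 1 holds, and $g\le\|G\|_F^2\le2g$. The $j$th block of $G^2-G$ has norm at most $2/(n_j-1)$, so $\Lambda^2\le\sum_j4n_j/(n_j-1)^2\le8g$. The minimax rate is $\sqrt g$ for every $\kappa$. No cluster or saturation design improves on the rate of fair coin flips.

**Example 2 (Ring lattice).** Place the nodes on a circle and join each to the $m$ nearest on either side, where $4m$ divides $n$ and $m\to\infty$. For $j=1,2,3$, the vector with $i$th entry $\cos(j\pi i/(2m))$ is a centered eigenvector of norm $\sqrt{n/2}$. The three eigenvalues tend to $2/\pi$, $0$ and $-2/(3\pi)$. A monic quadratic cannot be small at all three, so $\Lambda\asymp\sqrt n$. For fixed $\kappa>0$, design raises the rate from $\sqrt{n/m}$ to $\sqrt n$. If $m\asymp n$, no i.i.d. design is uniformly consistent, yet the parametric rate is attainable.

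For contagion, Assumption 1 can be dropped.

**Theorem 3.** *Let $\varepsilon\sim\mathcal N(0,\sigma^2I)$ with $\sigma$ known. For every binary network and every $\kappa\in[0,1]$, there are a design on $[0,1]^n$ and an estimator $\tilde\beta$ such that, for every $\eta\in(0,1)$,*
$$
\inf_{\theta\in\Theta(\kappa)}\mathbb P_\theta\big[|\tilde\beta-\beta|\le C/\psi_\kappa\big]\ge1-\eta.
$$
*Hence $\psi_\kappa$ is the minimax rate for $\beta$ over all designs on every binary network.*

**Example 3 (Two stars).** Theorem 3 does not extend to $\delta$. On two disjoint stars of equal size, $\|MG\|_F\asymp\sqrt n$, so $\beta$ is estimable at rate $\sqrt n$. However, no design admits a uniformly consistent estimator of $\delta$ on $\Theta(\kappa)$. Theorem 2 therefore needs some condition on hubs.

Theorem 3 and Example 3 are proved in Appendix F.

## 4 In random dot product graphs, design restores the parametric rate or does not help

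We now evaluate $\Lambda$ in the latent position model that Hayes and Levin use to study network-dependent covariates, taking binary edges.

**Definition 2 (Random dot product graph; Young and Scheinerman, 2007).** Let $F$ be a fixed, compactly supported distribution on $\mathbb R^d$ with mean $\mu$ and nonsingular second moment matrix. Assume $0<c_0\le x^\top y\le1$ on its support. Draw $X_1,\dots,X_n$ independently from $F$. Given these, draw $A_{ij}\sim\operatorname{Bernoulli}(\rho_nX_i^\top X_j)$ independently for $i<j$, where $\rho_n\in(0,1]$.

The errors are independent of the network and latent positions. We condition on both, so the design may depend on either. The matrix
$$
\Xi=\mathbb E\,\frac{X_1X_1^\top}{X_1^\top\mu}
$$
is positive definite and satisfies $\Xi\mu=\mu$. Let $\mathcal S$ be the set of distinct eigenvalues of its restriction to $\mu^\perp$.

**Theorem 4.** *Suppose $n\rho_n/\log n\to\infty$. With probability tending to one, Assumption 1 holds for a fixed $K$ and $\|G\|_F\asymp\rho_n^{-1/2}$. Moreover, with constants depending on $F$:*

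1. *If $|\mathcal S|\ge2$, then $\Lambda\asymp\sqrt n$ with probability tending to one.*
2. *If $|\mathcal S|\le1$, then $\Lambda=O_P(\rho_n^{-1/2})$.*

*For Gaussian errors and fixed $\kappa\in(0,1]$, the minimax rate for each of $\alpha,\beta,\delta$ over all designs is therefore $\sqrt n$ in the first case and $\rho_n^{-1/2}$ in the second.*

The proof is in Appendix G. In dense graphs, the two alternatives are the parametric rate and the impossibility of uniformly consistent estimation.

**Example 4 (Stochastic blockmodels).** Every model of rank at most two has $|\mathcal S|\le1$. So does every assortative planted partition with equally likely blocks, with or without degree corrections drawn independently of the blocks. The four-block mixing matrix simulated by Hayes and Levin gives $\mathcal S=\{9/13\}$. On these networks, no assignment of a scalar treatment beats the i.i.d. rate. In contrast, three equally likely blocks with mixing matrix
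$$
\begin{pmatrix}0.6&0.2&0.1\\0.2&0.5&0.2\\0.1&0.2&0.6\end{pmatrix}
$$
give $\mathcal S=\{5/9,1/3\}$, and Theorem 2 yields the $\sqrt n$ rate.

## 5 Discussion

Under Assumption 1, the slow rates of i.i.d. experiments can be improved by design precisely when $\kappa\Lambda$ is large compared with $\|G\|_F$. Both network quantities can be computed, up to a constant factor, before the experiment is run.

Our bounds are sharp in order, but we have not found the optimal constants. Without Assumption 1, the sharp rates for $\alpha$ and $\delta$ remain open, as does the rate for $\beta$ on weighted networks. Finally, the optimal treatment probabilities vary with network position. The guarantees rely on model (1), and do not protect against unobserved traits that affect both position and outcome.

## Appendix A. Concentration and anti-concentration

If $\xi$ has independent centered entries with bounded fourth moments, expanding the square gives the standard bound
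$$
\operatorname{Var}(w^\top\xi+\xi^\top R\xi)\le C(\|w\|^2+\|R\|_F^2). \tag{4}
$$

**Lemma 1.** *Let $\xi$ be as above, with variances bounded below. Let $S$ have at most three columns, of the form $w_j+R_j\xi$ with $w_j,R_j$ fixed and $\|R_j\|\le C$. If $\Gamma=\mathbb ES^\top S\succeq gI$ with $g>0$, then $S^\top S\succeq\Gamma/2$ with probability at least $1-C/g$.*

*Proof.* Suppose $x^\top\Gamma x\le4$ and write $Sx=w+R\xi$. Then $\|w\|^2+\|R\|_F^2\le C$ and $\|R\|^2\le C\|x\|^2\le C/g$. By (4),
$$
\operatorname{Var}\|Sx\|^2\le C\|R\|^2(\|w\|^2+\|R\|_F^2)\le C/g.
$$
Take $x=\Gamma^{-1/2}(e_i\pm e_j)$ and polarize. Every entry of $\Gamma^{-1/2}S^\top S\Gamma^{-1/2}-I$ has mean zero and variance at most $C/g$. Chebyshev's inequality gives the claim. ∎

**Lemma 2.** *Let $0<x\le1/2$.*

1. *If $\varepsilon\sim\mathcal N(0,\sigma^2I)$ and $R\ne0$, then $\mathbb P[\|R\varepsilon\|^2\le x\sigma^2\|R\|_F^2]\le2\sqrt x$.*
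2. *If $Z$ is normal with mean $m\ne0$ and any variance, then $\mathbb P[|Z|\le x|m|]\le x$.*

*Proof.* Let $\lambda_i$ be the eigenvalues of $R^\top R/\|R\|_F^2$, which sum to one. The exponential Markov inequality bounds the first probability by $e\prod_i(1+2\lambda_i/x)^{-1/2}\le e\sqrt{x/2}$. For the second, a normal density at distance at least $|m|/2$ from its mean is at most $2/(|m|\sqrt{2\pi e})\le1/(2|m|)$. ∎

## Appendix B. Matrix results

We use $N(RR')\le N(R)\|R'\|_\infty$ and $\|(I-\beta G)^{-1}\|_\infty\le1/(1-|\beta|)$. Neither lemma in this appendix requires Assumption 1.

**Lemma 3.** *There is a polynomial $q(x)=x^2-a_*x-b_*$ with $|a_*|,|b_*|\le4$ and $N(q(G))\le C\Lambda$. Moreover, for every $|\beta|\le\bar\beta$ there are $a_\beta,b_\beta\in[-C,C]$ with*
$$
N(GH_\beta-a_\beta G-b_\beta I)\le C\Lambda. \tag{5}
$$

*Proof.* Let $p$ be a monic quadratic with $N(p(G))=\Lambda$, and put $r_0=2/(1+\bar\beta)\in(1,2)$. Factor $p=p_1p_2$ into real monic polynomials, where $p_2$ has degree $j$ and contains exactly the roots of modulus greater than $r_0$. Set $q(x)=p_1(x)x^j$.

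For complex $|z|>r_0$, the Neumann series gives $\|G(G-zI)^{-1}\|_\infty\le1/(r_0-1)$. Hence
$$
N(q(G))=N\big(p(G)\,G^jp_2(G)^{-1}\big)\le(r_0-1)^{-2}\Lambda.
$$
The roots of $q$ have modulus at most $r_0$. This bounds $a_*$ and $b_*$, and gives $1-a_*\beta-b_*\beta^2\ge(1-r_0\bar\beta)^2>0$. Now (5) follows from the identity
$$
(1-a_*\beta-b_*\beta^2)GH_\beta=q(G)(I-\beta G)^{-1}+(a_*+b_*\beta)G+b_*I,
$$
which is checked by multiplying by $I-\beta G$. ∎

**Lemma 4.** *On a binary network, $\|MH_\beta\|_F\ge c\|MG\|_F$ for all $|\beta|\le\bar\beta$.*

*Proof.* Any matrix $R$ satisfies $\|MR\|_F^2=(2n)^{-1}\sum_{i,j}\|R_{i\cdot}-R_{j\cdot}\|^2$. It therefore suffices to compare the row vectors $v=G_{i\cdot}-G_{j\cdot}\ne0$ and $h=v(I-\beta G)^{-1}$.

Since $h-v=\beta hG$, we have $\|h-v\|_1\le\bar\beta\|h\|_1$ and $\|v\|_1\le2\|h\|_1$. If a set $J$ of coordinates carries half of $\|v\|_1$, then
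$$
\bar\beta\|h\|_1\ge(\|v_J\|_1-\|h_J\|_1)+(\|h_{J^c}\|_1-\|v_{J^c}\|_1)=\|h\|_1-2\|h_J\|_1.
$$
Thus $\|h_J\|_1\ge(1-\bar\beta)\|v\|_1/4$, and $\|h\|^2\ge c\|v\|_1^2/|J|$.

Let $\mathcal N_i,\mathcal N_j$ be the two neighborhoods, assume $d_i\le d_j$, and put $k=|\mathcal N_j\setminus\mathcal N_i|$. The entries of $v$ sum to zero and are negative exactly on $\mathcal N_j\setminus\mathcal N_i$. So $\|v\|_1=2k/d_j$, and both $\mathcal N_j\setminus\mathcal N_i$ and $\mathcal N_i$ are valid choices of $J$. Using $d_j\le2\max(k,d_i)$,
$$
\|h\|^2\ge\frac{ck^2}{d_j^2\min(k,d_i)}\ge\frac{ck}{2d_id_j}.
$$
Finally, $\|v\|^2=|\mathcal N_i\triangle\mathcal N_j|/(d_id_j)\le2k/(d_id_j)$. ∎

## Appendix C. Proof of Theorem 1

We prove a local statement. Fix $\theta^*\in\Theta$ and $0<r\le(1-\bar\beta)/2$. Write $\kappa^*=\kappa_{\theta^*}$ and $H=H_{\beta^*}$, and let
$$
\mathcal U=\{\theta:\|\theta-\theta^*\|_\infty\le r,\ |\kappa_\theta|\ge|\kappa^*|/2\}.
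$$

**Proposition 2.** *Let $\varepsilon\sim\mathcal N(0,\sigma^2I)$ be independent of $T$. Suppose that $\max_i\mathbb E|T_i|$, $|a|$ and $|b|$ are at most $C_0$, and that*
$$
\mathbb E\|\kappa^*M(GH-aG-bI)T\|^2\le\ell^2.
$$
*Then, with $c$ depending also on $r$ and $C_0$,*
$$
\inf_{\hat\theta}\sup_{\theta\in\mathcal U}\mathbb P_\theta\Big[\min\{|\hat\alpha-\alpha|,|\hat\beta-\beta|,|\hat\delta-\delta|\}\ge\frac{c}{1+\|MH\|_F+\ell}\Big]\ge1-\eta.
$$
*For every design on $[0,1]^n$, one may take $\ell=C|\kappa^*|\Lambda$.*

*Proof.* The last sentence follows from (5). For the bound, we compare hypotheses along a line, with a random intercept that hides changes in the average outcome.

Choose $\gamma_0\in\{\gamma^*\pm r/4\}$ with $|\gamma_0+\kappa^*a|\ge r/4$, and let $\delta_0=\kappa^*-\beta^*\gamma_0$. For $h\ge0$, define
$$
\beta_h=\beta^*+h,\qquad\gamma_h=\gamma_0-h\kappa^*b,\qquad\delta_h=\delta_0-h(\gamma_0+\kappa^*a).
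$$
Draw $\alpha$ uniformly from $[\alpha^*-r,\alpha^*+r]$, independently of $(T,\varepsilon)$. We have $\delta_h+\beta_h\gamma_h=\kappa^*(1-ha-h\beta_hb)$. Hence $(\alpha,\beta_h,\gamma_h,\delta_h)\in\mathcal U$ for all $h\le h_0$, where $h_0\le r$ is a small positive constant. Let $\mathbb P_h$ denote this mixture, and let $\mathbb Q_h$ be the law of $(T,Y,\bar\varepsilon)$ under it.

*Step 1: the centered outcomes.* Put $Z=MY$. Let $\tilde G$ and $\tilde H$ be the restrictions of $MG$ and $MH$ to $\mathbf 1^\perp$. Under $\mathbb P_h$, the residual
$$
e_h=(I-\beta_h\tilde G)Z-M(\gamma_hT+\delta_hGT)
$$
equals $M\varepsilon$, which is independent of $(T,\bar\varepsilon,\alpha)$. The conditional density of $Z$ on $\mathbf 1^\perp$ is thus a fixed constant times $\det(I-\beta_h\tilde G)\exp(-\|e_h\|^2/2\sigma^2)$. Under $\mathbb P_0$, equation (3) gives
$$
e_h=M\varepsilon-hMH\varepsilon-h\kappa^*M(GH-aG-bI)T.
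$$
The divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_h)$ for the laws of $(T,Z,\bar\varepsilon)$ is therefore at most
$$
-\log\det(I-h\tilde H)-h\operatorname{tr}\tilde H+\frac{h^2}{2}\|MH\|_F^2+\frac{h^2\ell^2}{2\sigma^2}.
$$
The eigenvalues $\nu_i$ of $\tilde H$ are eigenvalues of $H$, so they are real and $|h\nu_i|\le1/2$. By Schur's inequality, $\sum_i\nu_i^2\le\|MH\|_F^2$. Since $-\log(1-x)-x\le x^2$ for $|x|\le1/2$, the divergence is at most $Ch^2(\|MH\|_F^2+\ell^2)$.

*Step 2: the average outcome.* Averaging the model equation gives $(1-\beta_h)\bar Y=\alpha+V_h$, where
$$
V_h=\beta_h\overline{GZ}+\gamma_h\bar T+\delta_h\overline{GT}+\bar\varepsilon.
$$
Under $\mathbb P_h$, the intercept is independent of $(T,Z,\bar\varepsilon)$. Given these variables, $\bar Y$ is uniform on the interval with endpoints $(\alpha^*\pm r+V_h)/(1-\beta_h)$. The total variation distance between the conditional laws at $h$ and at $0$ is at most
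$$
Ch\big(1+|\overline{GZ}|+|\bar T|+|\overline{GT}|+|\bar\varepsilon|\big).
$$
Its $\mathbb P_0$-expectation is at most $Ch$, because $\|(I-\beta^*G)^{-1}\|_\infty\le C$ implies $\max_i\mathbb E_0|Y_i|\le C$. Step 1 and Pinsker's inequality now give
$$
\operatorname{TV}(\mathbb Q_h,\mathbb Q_0)\le Ch(1+\|MH\|_F+\ell). \tag{6}
$$

*Step 3: separation.* Define $\alpha_h=(1-\beta_h)\bar Y-V_h$. This is a function of $(T,Y,\bar\varepsilon)$ that equals the true intercept under $\mathbb P_h$. It satisfies $\alpha_h=\alpha_0-h\zeta$, where
$$
\zeta=\overline{GY}-\kappa^*b\bar T-(\gamma_0+\kappa^*a)\overline{GT}.
$$
By (3), under $\mathbb P_0$ the variable $\zeta$ is $\alpha/(1-\beta^*)$ plus a term independent of $\alpha$. With $x=\eta r/8$, it follows that $\mathbb Q_0[|\zeta|<x]\le2x/r=\eta/4$.

Let $m=\lceil12/\eta\rceil$ and $\Delta=c/(1+\|MH\|_F+\ell)$. Take $c$ small enough that $m\Delta\le h_0$ and that (6) is at most $\eta/2$ for $h\le m\Delta$. Given an estimator, define for $1\le j\le m$
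$$
E_j=\Big\{\min\big(|\hat\alpha-\alpha_{j\Delta}|,|\hat\beta-\beta_{j\Delta}|,|\hat\delta-\delta_{j\Delta}|\big)<x\Delta/2\Big\}.
$$
When $|\zeta|\ge x$, each of the three sequences of targets has spacing at least $x\Delta$, so at most three of the $E_j$ occur. Therefore
$$
\frac1m\sum_{j=1}^m\mathbb Q_{j\Delta}(E_j)\le\frac3m+\frac\eta4+\frac\eta2\le\eta.
$$
Some $j$ has $\mathbb Q_{j\Delta}(E_j)\le\eta$. This probability is an average over $\alpha$, so the same bound holds for some fixed intercept. ∎

*Proof of Theorem 1.* Take $\theta^*=(0,0,0,2\kappa)$ and $r=\min\{\bar\beta,(1-\bar\beta)/2\}$. Then $H=G$ and $\mathcal U\subseteq\Theta(\kappa)$, so Proposition 2 applies. If $\kappa=0$, take $a=b=\ell=0$, which requires only the first moment bound on $T$. ∎

Remark 1 follows as well, since Assumption 1 gives
$$
\|H_\beta\|_F=\|G(I+\beta H_\beta)\|_F\le(1+K)\|G\|_F. \tag{7}
$$

## Appendix D. Proof of Proposition 1

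The upper bound on the distance is immediate from (2). If $\Lambda=0$, take $s=0$. Assume from now on that $\Lambda>0$. All constants in this proof are absolute.

Call $(u,s)$ *admissible* if $u\perp\mathbf 1$, $\|u\|\le1$ and $\|s\|_\infty\le1$. Then $N(R)$ is the maximum of $u^\top Rs$ over admissible pairs. Averaging over random signs $s$ also shows that $\|MR\|_F\le N(R)$.

*Step 1: normalization.* For a matrix $R$, put $R^\circ=MR-\frac{\operatorname{tr}(MR)}{n-1}M$, which has trace zero. We have $G^\circ\ne0$, since $MG=\lambda M$ would give $MG^2=\lambda MG$ and $\Lambda=0$.

Choose an admissible $(u_1,s_1)$ with $u_1^\top G^\circ s_1\ge N(G^\circ)/2$, and set
$$
R_1=\frac{G^\circ}{u_1^\top G^\circ s_1},\qquad R'=(G^2)^\circ-\big(u_1^\top(G^2)^\circ s_1\big)R_1.
$$
The matrix $R'$ has the form $M(G^2-aG-bI)$, so $N(R')\ge\Lambda$. Choose an admissible $(u_2,s_2)$ with $L=u_2^\top R's_2\ge N(R')/2$. Set $R_2=R'/L$ and $R_3=M/\sqrt n$.

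All three matrices satisfy $MR_k=R_k$ and $N(R_k)\le2$, and $R_1,R_2$ have trace zero. Define the bilinear map
$$
\Phi(u,s)=(u^\top R_1s,\ u^\top R_2s,\ u^\top R_3s),
$$
and let $\phi$ denote its first two coordinates. We will solve $\Phi(u,s)=(0,1,0)$ with bounded $u$ and $s$.

*Step 2: two coordinates.* By construction, $\phi(u_1,s_1)=(1,0)$ and the second coordinate of $\phi(u_2,s_2)$ is $1$. Put
$$
D_1(s)=\det\big(\phi(u_1,s),\phi(u_2,s)\big),\qquad D_2(u)=\det\big(\phi(u,s_1),\phi(u,s_2)\big).
$$
Expanding by bilinearity,
$$
\begin{aligned}
&D_1(s_1+s_2)-D_1(s_1)-D_1(s_2)+D_2(u_1+u_2)-D_2(u_1)-D_2(u_2)\\
&\qquad=2\det\big(\phi(u_1,s_1),\phi(u_2,s_2)\big)=2.
\end{aligned}
$$
One of the six determinants on the left therefore has absolute value at least $1/3$.

*Step 3: the third coordinate.* We construct an admissible $(u_3,s_3)$ such that, for $i=1,2$,
$$
\Phi(u_i,s_3)=O(n^{-1/4}),\quad\Phi(u_3,s_i)=O(n^{-1/4}),\quad\Phi(u_3,s_3)=(0,0,1)+O(n^{-1/4}). \tag{8}
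$$
The six vectors $R_k^\top u_i$ have $\ell_1$ norm at most $2$. Let $J$ be the set of coordinates at which any of them exceeds $n^{-1/2}$ in absolute value, so $|J|\le12\sqrt n$. Let $s_3$ be zero on $J$ and have independent uniform signs elsewhere. Put $u_3=Ms_3/\sqrt n$. Then
$$
\mathbb E(u_i^\top R_ks_3)^2\le n^{-1/2}\|R_k^\top u_i\|_1\le2n^{-1/2},\qquad
\mathbb E(u_3^\top R_ks_i)^2\le\|R_ks_i\|^2/n\le4/n.
$$
For $k=1,2$, the variable $u_3^\top R_ks_3=s_3^\top R_ks_3/\sqrt n$ has variance $O(1/n)$ by (4). Since $R_k$ has trace zero, its mean has absolute value
$$
n^{-1/2}\Big|\sum_{j\in J}(R_k)_{jj}\Big|\le\sqrt{|J|/n}\,\|R_k\|_F=O(n^{-1/4}).
$$
Finally, $u_3^\top R_3s_3=1-|J|/n-\bar s_3^{\,2}$ and $\mathbb E\bar s_3^{\,2}\le1/n$. By Markov's inequality, (8) holds with probability at least $1/2$ for suitable absolute constants. Fix such a realization.

*Step 4: an exact solution.* Suppose first that $|D_1(s')|\ge1/3$ for some $s'\in\{s_1,s_2,s_1+s_2\}$. Put $s=s'+s_3$. By (8), the three bounded vectors $\Phi(u_i,s)$, $i=1,2,3$, have determinant $D_1(s')+O(n^{-1/4})$. For $n\ge n_0$ its absolute value is at least $1/4$. By Cramer's rule, a combination $u$ of $u_1,u_2,u_3$ with bounded coefficients satisfies $\Phi(u,s)=(0,1,0)$.

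Otherwise $|D_2(u')|\ge1/3$ for some $u'\in\{u_1,u_2,u_1+u_2\}$. Put $u=u'+u_3$ and apply the same argument to the vectors $\Phi(u,s_i)$. This gives a bounded combination $s$ of $s_1,s_2,s_3$ with $\Phi(u,s)=(0,1,0)$.

In both cases $u\perp\mathbf 1$, $\|u\|\le C$ and $\|s\|_\infty\le C$. The third coordinate gives $u^\top s=0$. The first then gives $u^\top Gs=0$, and the second gives $u^\top G^2s=L\ge\Lambda/2$. Rescaling $u$ and $s$ proves existence.

Step 1 needs only two maximizations to within a factor of two. Repeating the rounding procedure of Remark 2 supplies these with high probability. The remaining steps are sampling, checking (8), and linear algebra. ∎

We record a consequence. For these $u,s$, put $m_j=u^\top G^js$. By Lemma 3, $|m_{j+2}-a_*m_{j+1}-b_*m_j|=|u^\top q(G)G^js|\le C\Lambda$. Hence
$$
m_0=m_1=0,\qquad m_2\ge c\Lambda,\qquad|m_2|,|m_3|,|m_4|\le C\Lambda. \tag{9}
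$$

## Appendix E. Proof of Theorem 2 and Corollary 1

Write $f=\|G\|_F$. Let $\pi=\mathbf 1/2+s/4$, with $s$ from Proposition 1, or $s=0$ if $n<n_0$.

**Lemma 5.** *Under Assumption 1, with probability at least $1-\eta$,*
$$
\sigma_{\min}(M[T,GT,G^2T])\ge c\Lambda-C,\qquad\sigma_{\min}(M[T,GT])\ge c(f+\Lambda)-C.
$$

*Proof.* The claim is trivial for $n<n_0$. Otherwise let $U=[u,G^\top u,(G^2)^\top u]$. Its columns are orthogonal to $\mathbf 1$, and $\|U\|\le1+K+K^2$. Moreover,
$$
U^\top M[s,Gs,G^2s]=\begin{pmatrix}0&0&m_2\\0&m_2&m_3\\m_2&m_3&m_4\end{pmatrix}.
$$
By (9), this matrix has least singular value at least $c\Lambda$. So the same is true of
$$
\mathbb E\,M[T,GT,G^2T]=\tfrac14M[s,Gs,G^2s].
$$
Both matrices in the statement therefore have expected Gram matrix at least $c\Lambda^2I$.

For the two-column matrix, the variances $\pi_i(1-\pi_i)\ge3/16$ add at least
$$
\tfrac3{16}\|M(x_1I+x_2G)\|_F^2\ge\tfrac3{16}\big(nx_1^2+f^2x_2^2-(|x_1|+K|x_2|)^2\big)\ge(cf^2-C)\|x\|^2
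$$
to the expected quadratic form at $x$. Here we used that $G$ has zero diagonal.

Each claimed inequality is trivial unless its right side is positive. When it is positive and $C$ is large, Lemma 1 with $\xi=T-\pi$ gives the inequality with probability at least $1-\eta/2$. ∎

*Proof of Theorem 2.* Put $\psi=f+|\kappa_\theta|\Lambda$ and $H=H_\beta$. Since $\Theta$ is bounded, we may assume that $\psi$ exceeds a large constant. Then $f+\Lambda$ and $n$ are large too. Projection onto $\Theta$ does not increase the error, so we study the unprojected estimator. We will intersect a fixed number of events, each with failure probability a small multiple of $\eta$.

*Step 1: the regressors.* Condition on a value $T=t$ satisfying Lemma 5. Let $W=[\mathbf 1,t,Gt]$, and let $Q$ be the projection onto the orthogonal complement of its columns. For $x=(x_0,x_1,x_2)$,
$$
\|Wx\|\ge c(f+\Lambda)\|(x_1,x_2)\|,\qquad|x_0|\le\|Wx\|/\sqrt n+|x_1|+|x_2|.
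$$
Since $f+\Lambda\le2\sqrt n$, the matrix $W$ has full rank and its pseudoinverse satisfies
$$
\|W^+\|\le C/(f+\Lambda)\le C/\psi. \tag{10}
$$

For some $a,b$ we have $QGHt=M(GH-aG-bI)t$. Multiplying by $M(I-\beta G)$ gives
$$
(1+K)\|QGHt\|\ge\|Mp(G)t\|,\qquad p(x)=x^2-(ax+b)(1-\beta x).
$$
The coefficients of $p$ satisfy $p_2+\beta p_1+\beta^2p_0=1$, so their Euclidean norm is at least $1/\sqrt3$. Lemma 5 gives $\|QGHt\|\ge c\Lambda-C$. Consequently,
$$
\mathcal I:=f^2+\kappa_\theta^2\|QGHt\|^2\ge c\psi^2.
$$

*Step 2: the contagion coefficient.* Up to a constant, the profile log-likelihood is
$$
\mathcal L(\beta',\sigma')=-n\log\sigma'+\log\det(I-\beta'G)-\frac{\|Q(Y-\beta'GY)\|^2}{2\sigma'^2}.
$$
We reparametrize by the inverse scale, as in Olsen (1978). Put $1+v=\sigma/\sigma'$ and $w=(1+v)(\beta'-\beta)$. The matrix
$$
(1+v)I-wH=(1+v)(I-\beta'G)(I-\beta G)^{-1}
$$
has positive eigenvalues, so its log-determinant is at most $nv-w\operatorname{tr}H$. Also $(1+v)Q(Y-\beta'GY)=Q\varepsilon+Q(v\varepsilon-wGY)$. Hence
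$$
2\sigma^2\big[\mathcal L(\beta',\sigma')-\mathcal L(\beta,\sigma)\big]\le2vS_1+2wS_2-\|Q(v\varepsilon-wGY)\|^2, \tag{11}
$$
where $S_1=n\sigma^2-\varepsilon^\top Q\varepsilon$ and $S_2=\varepsilon^\top QGY-\sigma^2\operatorname{tr}H$.

By (3), $QGY=\kappa_\theta QGHt+QH\varepsilon$. Since $I-Q$ has rank three, $\mathbb ES_1=3\sigma^2$ and $|\mathbb ES_2|\le3K\sigma^2$. By (4) and (7), $\operatorname{Var}S_1\le Cn$ and $\operatorname{Var}S_2\le C\mathcal I$. With the required probability,
$$
|S_1|\le C\sqrt n,\qquad|S_2|\le C\sqrt{\mathcal I}.
$$

Next, $(vI-wH)(I-\beta G)=vI-(w+\beta v)G$. Using the zero diagonal of $G$ and $f^2\le n$,
$$
(1+K)^2\|vI-wH\|_F^2\ge nv^2+f^2(w+\beta v)^2\ge\tfrac13(nv^2+f^2w^2).
$$
Applying $Q$ lowers the squared Frobenius norm by at most $3(|v|+K|w|)^2$. Thus
$$
\begin{aligned}
\mathbb E\|Q(v\varepsilon-wGY)\|^2&=\sigma^2\|Q(vI-wH)\|_F^2+w^2\kappa_\theta^2\|QGHt\|^2\\
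&\ge c(nv^2+\mathcal Iw^2)-C(v^2+w^2).
\end{aligned}
$$
The last term can be absorbed, because $n$ and $\mathcal I$ are large. Apply Lemma 1 to $[Q\varepsilon,QGY]$. With the required probability,
$$
\|Q(v\varepsilon-wGY)\|^2\ge c(nv^2+\mathcal Iw^2)\quad\text{for all }v,w.
$$

By (11), every point with likelihood at least that of the truth now satisfies $nv^2+\mathcal Iw^2\le C$, and so $|v|\le1/2$. These points form a compact set, so a maximizer exists. Every maximizer satisfies $|\hat\beta-\beta|\le2|w|\le C/\psi$.

*Step 3: the other coefficients.* The error in $(\hat\alpha,\hat\gamma,\hat\delta)$ is
$$
W^+\varepsilon-(\hat\beta-\beta)W^+GY.
$$
The matrix $W^+$ has three rows, so (10) gives $\mathbb E\|W^+\varepsilon\|^2+\mathbb E\|W^+H\varepsilon\|^2\le C/\psi^2$. By (3) and Markov's inequality, it remains to show that $\|W^+GHt\|\le C$.

By Lemma 3, $GHt=a_\beta Gt+b_\beta t+y$ with $\|y\|_\infty\le C$ and $\|My\|\le C\Lambda$. Therefore
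$$
W^+GHt=(\bar y,b_\beta,a_\beta)^\top+W^+My,
$$
which is bounded by (10). ∎

*Proof of Corollary 1.* The rate over all designs follows from Theorems 1 and 2.

For an i.i.d. design, $\mathbb E\|MG^2T\|^2=\operatorname{Var}(T_1)\|MG^2\|_F^2\le K^2f^2$. In the proof of Theorem 1 we may thus take $a=b=0$ and $\ell=2Kf$. This gives the lower bound $c/f$.

For the upper bound, take $\pi=\mathbf 1/2$. The variance calculation in Lemma 5 still gives $\sigma_{\min}(M[T,GT])\ge cf-C$. Repeat the preceding proof with $\psi=f$, using $\|W^+\|\le C/f$ and $\mathcal I\ge f^2$. In Step 3, use $y=GHT$ directly. It satisfies $\|y\|_\infty\le C$ and $\mathbb E\|My\|^2\le K^2f^2$, so $\|W^+y\|\le C$ with the required probability. ∎

## Appendix F. Proof of Theorem 3 and Example 3

If $n<n_0$ or $\max\{\|MG\|_F,\kappa\Lambda\}<1$, then $\psi_\kappa\le C$ and $\tilde\beta=0$ suffices. Otherwise there are two cases. Write $H=H_\beta$.

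*Case 1: $\|MG\|_F\ge\kappa\Lambda$.* Take $T=0$, and let $\tilde\beta$ maximize
$$
\sigma^2\log\det(I-\beta'G)-\tfrac12\|M(Y-\beta'GY)\|^2
$$
over $|\beta'|\le\bar\beta$. Here $MGY=MH\varepsilon$. The argument for (11), with $v=0$ and $M$ in place of $Q$, gives
$$
|\tilde\beta-\beta|\le\frac{2|\varepsilon^\top MH\varepsilon-\sigma^2\operatorname{tr}H|}{\|MH\varepsilon\|^2}.
$$
Since $\operatorname{tr}H-\operatorname{tr}(MH)=1/(1-\beta)$, inequality (4) bounds the numerator by $C(1+\|MH\|_F)$ with probability at least $1-\eta/2$. Lemma 2 bounds the denominator below by $c\|MH\|_F^2$ with the same probability. By Lemma 4, the error is at most $C/\|MG\|_F\le C/\psi_\kappa$.

*Case 2: $\kappa\Lambda>\|MG\|_F$.* We use $u$ from Proposition 1 as an instrument. The number $u^\top GH_\beta s$ might vanish at the true $\beta$, so we randomize between two directions. With $m_j$ as in (9), set
$$
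\omega_1=-m_3/m_2,\qquad\omega_2=\omega_1^2-m_4/m_2,\qquad s'=(G^3+\omega_1G^2+\omega_2G)s.
$$
Then $|\omega_1|,|\omega_2|,\|s'\|_\infty\le C$, and substitution shows that $u^\top s'=u^\top Gs'=0$. Put $g_0=u^\top GHs$ and $g_1=u^\top GHs'$. Their absolutely convergent power series are
$$
g_0=\sum_{j\ge0}\beta^jm_{j+2},\qquad g_1=\sum_{j\ge0}\beta^j(m_{j+5}+\omega_1m_{j+4}+\omega_2m_{j+3}).
$$
Comparing coefficients gives
$$
(1+\omega_1\beta+\omega_2\beta^2)g_0-\beta^3g_1=m_2.
$$
Hence $\max\{|g_0|,|g_1|\}\ge c\Lambda$ for every $|\beta|\le\bar\beta$.

Draw $\xi_0,\xi_1$ independently and uniformly from $[-1,1]$, and define
$$
T=\frac12\mathbf 1+\frac{\xi_0s+\xi_1s'}{2(1+\|s'\|_\infty)}\in[0,1]^n,\qquad\tilde\beta=\frac{u^\top Y}{u^\top GY}.
$$
Since $u$ is orthogonal to $\mathbf 1,T,GT$, we have $\tilde\beta-\beta=u^\top\varepsilon/u^\top GY$.

The density of $\xi_0g_0+\xi_1g_1$ is at most $C/\Lambda$, so $|u^\top GHT|\ge c\Lambda$ with probability at least $1-\eta/3$. Given such a $T$, equation (3) shows that $u^\top GY$ is normal with mean $\kappa_\theta u^\top GHT$. By Lemma 2, $|u^\top GY|\ge c\kappa\Lambda$ except with probability $\eta/3$. Finally, $|u^\top\varepsilon|\le C$ except with probability $\eta/3$. The error is then at most $C/(\kappa\Lambda)\le C/\psi_\kappa$. ∎

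*Proof of Example 3.* Label the hubs $1$ and $2$. Rows of $G$ belonging to leaves of different stars are at distance $\sqrt2$, which gives $\|MG\|_F\asymp\sqrt n$.

Draw $\theta$ uniformly from a fixed box in the interior of $\Theta(\kappa)$. Given $T=t$, the joint density of $(\theta,Y)$ on this box is proportional to $(1-\beta^2)^2\exp(-\|e\|^2/2\sigma^2)$, where $e$ is the vector of model residuals. Let
$$
v(t,y)=(t_2y_1-t_1y_2,\ t_1-t_2,\ 0,\ y_2-y_1).
$$
The shift $\theta\mapsto\theta+hv(t,y)$ preserves Lebesgue measure and every leaf residual. Inside the box, it changes only $(1-\beta^2)^2$ and the two hub residuals.

The hub outcomes, hub errors and the two averages of leaf outcomes are bounded in probability, uniformly over $n$ and the design. The ratio of the shifted to the original density therefore tends to one in probability as $h\to0$, with the same uniformity. So we can fix $h>0$ for which the laws of $(\theta,T,Y)$ and $(\theta+hv(T,Y),T,Y)$ are always within $1/2$ in total variation.

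A uniformly consistent $\hat\delta$ would then be within $o(1)$ of both $\delta$ and $\delta+h(Y_2-Y_1)$ with probability at least $1/2-o(1)$. This is impossible, because given $(\theta,T)$ the difference $Y_2-Y_1$ is normal with variance at least $2\sigma^2$. ∎

## Appendix G. Proof of Theorem 4

Write $\rho=\rho_n$, let $X$ have rows $X_i^\top$, and put $P=\rho XX^\top$. Bounds below hold with probability tending to one unless written with $O_P$.

By Chernoff's inequality, all degrees lie between $c_0n\rho/2$ and $2n\rho$. This gives Assumption 1 and $\|G\|_F^2=\sum_i1/d_i\asymp1/\rho$.

*Step 1: reduction to a low-rank matrix.* Lei and Rinaldo (2015, Theorem 5.2) prove the following. If a graph has independent edges with probabilities at most $\rho$, and $n\rho\ge\log n$, then $\|A-\mathbb EA\|\le C\sqrt{n\rho}$ with probability at least $1-1/n$. We apply this given $X$. The diagonal entries of $P$ are at most $\rho$, so $\|A-P\|\le C\sqrt{n\rho}$.

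Let $D_0=\operatorname{diag}(P\mathbf 1)$ and $G_0=D_0^{-1}P$, which is row-stochastic. Then
$$
G-G_0=D^{-1}(A-P)+D^{-1}(D_0-D)G_0.
$$
For $\|s\|_\infty\le1$, it follows that
$$
\|(G-G_0)s\|\le\frac{\sqrt n\|A-P\|+\|(A-P)\mathbf 1\|}{d_{\min}}\le C\rho^{-1/2}.
$$
Also $G^2-G_0^2=G(G-G_0)+(G-G_0)G_0$, with $\|G\|\le K$ and $\|G_0\|_\infty=1$. So, uniformly over quadratics $q$ with bounded coefficients,
$$
|N(q(G))-N(q(G_0))|\le C\rho^{-1/2}. \tag{12}
$$

Let $\mu_n=n^{-1}\sum_iX_i$, let $V$ have rows $X_i^\top/(X_i^\top\mu_n)$, and put $\Xi_n=X^\top V/n$. The matrix $\Xi_n$ is symmetric, and
$$
G_0=VX^\top/n,\qquad G_0V=V\Xi_n,\qquad V\mu_n=\mathbf 1,\qquad\Xi_n\mu_n=\mu_n.
$$
The rows of $V$ are bounded, and $\sigma_{\min}(V)\ge\sigma_{\min}(X)\ge c\sqrt n$. Since all denominators are at least $c_0$, both $\|\mu_n-\mu\|$ and $\|\Xi_n-\Xi\|$ are $O_P(n^{-1/2})$.

*Step 2: the case $|\mathcal S|\le1$.* Let $\lambda$ be the element of $\mathcal S$, or $0$ if $\mathcal S$ is empty. Let $\Pi_n$ and $\Pi$ be the projections onto $\mu_n^\perp$ and $\mu^\perp$. Then $\Pi(\Xi-\lambda I)=0$, so $\|\Pi_n(\Xi_n-\lambda I)\|=O_P(n^{-1/2})$. Since $MV=MV\Pi_n$,
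$$
M(G_0^2-\lambda G_0)s=MV\,\Pi_n(\Xi_n-\lambda I)\,X^\top s/n.
$$
Here $\|V\|\le C\sqrt n$, and $\|X^\top s/n\|\le C$ on the cube. Hence $N(G_0^2-\lambda G_0)=O_P(1)$, and (12) gives $\Lambda=O_P(\rho^{-1/2})$.

*Step 3: the case $|\mathcal S|\ge2$.* The restriction of $\Xi_n$ to $\mu_n^\perp$ has eigenvalues $\lambda_n,\lambda_n'$ that converge to distinct positive limits. If $y\perp\mu_n$ is a unit eigenvector for either, then $Vy$ is an eigenvector of $G_0$ with the same eigenvalue. It satisfies
$$
\|Vy\|_\infty\le C,\qquad\|MVy\|=\min_z\|V(y-z\mu_n)\|\ge c\sqrt n.
$$
For the eigenvalue zero, take an extreme point $s$ of $\{s\in[-1,1]^n:X^\top s=0,\ \mathbf 1^\top s=0\}$. At least $n-d-1$ of its coordinates are $\pm1$. Thus $G_0s=0$ and $\|Ms\|\ge c\sqrt n$.

Every monic quadratic $q$ has second divided difference equal to one. Testing on these three eigenvectors gives
$$
N(q(G_0))\ge c\sqrt n\,\max\{|q(0)|,|q(\lambda_n)|,|q(\lambda_n')|\}\ge c\sqrt n.
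$$
Apply this and (12) to the polynomial from Lemma 3. Since $\rho^{-1/2}=o(\sqrt n)$, we obtain $\Lambda\ge c\sqrt n$. The bound $\Lambda\le\sqrt n$ always holds. The minimax rates follow from Corollary 1. ∎
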